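\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Slow Deterioration\\ for the Random Feature Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Wu and E proved that gradient flow overfits only slowly in a random
feature model with as many features as samples. We give a shorter proof of
their estimate, under the same assumptions and with smaller constants. The
label vector is treated as a perturbation of the top singular vector of the
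feature matrix, and the whole effect of the perturbation is bounded in one
step by duality. We also correct a misprint in the original statement, and
show that the long period of small test error requires no hypothesis on
eigenvalue decay.
\end{abstract}

\section{Introduction}\label{sec:intro}

When the number of random features equals the sample size $n$, the Gram
matrix tends to be nearly singular and the minimum-norm solution generalizes
poorly. Gradient flow, however, is slow in exactly the directions that do the
damage. Ma, Wu and E~\cite{mwe} named this effect \emph{slow deterioration}.
Their main result, the second theorem of \cite[Section~4]{mwe}, bounds the
test error along the entire trajectory:
\begin{equation}\label{eq:main}
\|\hat f_t-f^*\|\le e^{-\hl_1^2t}+R(t),\qquad
R(t):=\bigl(5C+1+2\sqrt C\,Md(t)\bigr)n^{-1/4}.
\end{equation}
Here $\hl_1^2$ is the top eigenvalue of the Gram matrix, $C$ is the constant
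in their spectral assumption, $M$ measures the size of the features, and
$d(t)$ is a slowly growing function. All of these are defined below.

The form of \eqref{eq:main} needs a comment. It is the inequality that the
proof in \cite{mwe} establishes and that the corollary there uses. The
statement printed in the arXiv version has $3e^{-2\hl_1^2t}+R(t)^2$ on the
right, with no square on the left, and this is false
(Section~\ref{sec:model}). Presumably the authors intended
\begin{equation}\label{eq:three}
\|\hat f_t-f^*\|^2\le 3e^{-2\hl_1^2t}+R(t)^2 .
\end{equation}

In Section~\ref{sec:theory} we prove \eqref{eq:main} with
$\frac{\sqrt3}{2}R(t)$ in place of $R(t)$. This gives \eqref{eq:three} with
$4$ in place of $3$. The appendix, which the proof does not use, shows that
$4$ is the best coefficient the assumptions allow. It also proves
\eqref{eq:three} itself for large $n$ when $M/\hl_1$ is bounded, as it is with
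high probability for any fixed model with bounded features.

The idea is to compare two label vectors. If the labels were a multiple of the
top singular vector, the flow would stay on a line and could not overfit along
any other mode. Expanding one square shows that the true labels are close to
such a vector. Since the flow is linear in the labels, it remains to bound how
much it amplifies their difference.

\section{Related work}\label{sec:related}

The peak of the test error at the interpolation threshold was described in
\cite{advani,belkin} and computed for random features in \cite{mei}. Later
work on the time dependence includes \cite{bodin} for random features,
\cite{ghosh} for kernel methods and \cite{cheng} for general spectral filters.
These papers obtain precise risk formulas from distributional hypotheses. In
contrast, \eqref{eq:main} is a deterministic statement about one sample, and
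the only earlier proof of it that we know is the original one.

That proof splits the error into three norms, for the first, the middle and
the last modes, and estimates the labels and the features in each of them. We
keep its spectral formula, its scalar bounds on $1-e^{-x}$, and its estimate
of an almost diagonal quadratic form. We dispense with the three separate
error estimates. In particular, the perturbation of a product in the first
mode, the two estimates of the label mass outside that mode, and the truncated
singular vector matrices all disappear. The labels enter our proof only once.

The tools are classical. Separating ideal data from a propagated perturbation
is standard in regularization theory \cite{engl}, and \cite{yao,ali} treat
gradient methods as spectral filters. Inequality \eqref{eq:bessel} below is
the usual argument for Bombieri's extension of Bessel's inequality
\cite{bombieri}, written out in the case we need.

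\section{The model and an example}\label{sec:model}

Let $n\ge2$. Take inputs $x_1,\dots,x_n$ from a distribution $\pi$, parameters
$b_1,\dots,b_n$ from a distribution $\mu$, and labels $y_i=f^*(x_i)$. The
features are $\phi_j=\phi(\cdot\,;b_j)$, and $\Phi_{ij}=\phi_j(x_i)$. We write
$\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of
$L^2(\pi)$, and $|\cdot|$ for the Euclidean norm. The predictor
$\hat f_t=\sum_ja_j(t)\phi_j$ is trained by
\[
\dot a=-n^{-2}\Phi^T(\Phi a-y),\qquad a(0)=0 .
\]

Let $\Phi=\sum_i\lambda_iu_iv_i^T$ be a singular value decomposition with
$\lambda_1\ge\dots\ge\lambda_n\ge0$. In sums over modes we omit those with
$\lambda_i=0$. Put
\[
\hl_i=\frac{\lambda_i}{n},\qquad w_i=1-e^{-\hl_i^2t},\qquad
g_i=\frac{\sqrt n}{\lambda_i}\sum_{j=1}^n(v_i)_j\,\phi_j .
\]
The flow is solved by $a(t)=\sum_i\lambda_i^{-1}w_i(u_i^Ty)v_i$, so that
\begin{equation}\label{eq:flow}
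\hat f_t=\sum_i\frac{u_i^Ty}{\sqrt n}\,w_ig_i .
\end{equation}
With $k=\lfloor\sqrt n\rfloor$ and $0^{-1}=\infty$, the quantities in
\eqref{eq:main} are
\[
M^2=\frac1n\sum_{j=1}^n\|\phi_j\|^2,\qquad
d(t)=\min\bigl\{\sqrt t,\ \hl_{k+1}t,\ \hl_n^{-1}\bigr\}.
\]
Finally, $\cK$ is the integral operator on $L^2(\pi)$ with kernel
$\mathbb E_{b\sim\mu}\,\phi(x;b)\phi(x';b)$.

As an example, let $\pi$ and $\mu$ be uniform on $\{1,\dots,n\}$, let
$\phi(i;j)=(n/j)\delta_{ij}$, and take the sample $x_i=b_i=i$. Then
$\hl_j=1/j$ and $M^2<2$. The functions $g_j=\sqrt n\,\mathbf 1_{\{j\}}$ are
orthonormal eigenfunctions of $\cK$ with eigenvalues $1/j^2$. For $f^*=g_1$ we
have $y=\sqrt n\,u_1$, and the assumptions below hold with $C=1$. The flow is
$\hat f_t=w_1g_1$, with error $e^{-t}$. At $t=\log6$ the error is $1/6$, while
$3e^{-2t}+R(t)^2\to1/12$ as $n\to\infty$. This confirms the misprint. We show
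next that every trajectory stays close to one of this simple form.

\section{Theoretical analysis}\label{sec:theory}

The hypotheses are those of \cite{mwe}, except that we allow equality in the
bounds.

\begin{assumption}\label{as:target}
The target $f^*$ is a top eigenfunction of $\cK$, with $\|f^*\|=1$.
\end{assumption}

\begin{assumption}\label{as:spec}
For a constant $C$ such that $\eps:=C/\sqrt n<1$,
\begin{enumerate}
\item $\bigl||y|^2/n-1\bigr|\le\eps$;
\item $|u_1^Ty/\sqrt n-1|\le\eps$ and $\|g_1-f^*\|\le\eps$;
\item $|\ip{g_i}{g_j}-\delta_{ij}|\le\eps$ for $2\le i,j\le k$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:target} and~\ref{as:spec}, for every $t\ge0$,
\begin{equation}\label{eq:track}
\bigl\|\hat f_t-(1-e^{-\hl_1^2t})f^*\bigr\|
\le\eps+\sqrt{3\eps\bigl(2+4C+M^2d(t)^2\bigr)}
\le\tfrac{\sqrt3}{2}R(t).
\end{equation}
In particular $\|\hat f_t-f^*\|\le e^{-\hl_1^2t}+\frac{\sqrt3}{2}R(t)$, and
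\eqref{eq:main} holds.
\end{theorem}

\begin{proof}
The vector $r=y/\sqrt n-u_1$ satisfies
$|r|^2=|y|^2/n-2u_1^Ty/\sqrt n+1\le3\eps$. Since
$1-e^{-x}\le\min\{\sqrt x,x,1\}$, we have $w_i\le1$ for all $i$ and
$w_i\le\hl_id(t)$ for $i>k$.

Fix $h$ with $\|h\|=1$ and let $p_i=\ip{g_i}{h}$. By \eqref{eq:flow} and
Cauchy--Schwarz,
\begin{equation}\label{eq:key}
\ip{\hat f_t-w_1g_1}{h}^2=\Bigl(\sum_i(u_i^Tr)\,w_ip_i\Bigr)^2
\le3\eps\Bigl(\sum_{i\le k}p_i^2+d(t)^2\sum_i\hl_i^2p_i^2\Bigr).
\end{equation}
The $v_i$ are orthonormal, so the last sum is at most
$\frac1n\sum_j\ip{\phi_j}{h}^2\le M^2$. Also $p_1^2\le(1+\eps)^2\le1+3C$, and
$P=\sum_{i=2}^kp_i^2$ is at most $1+C$, because $k\eps\le C$ and
\begin{equation}\label{eq:bessel}
P^2=\Bigl\langle\sum_{i=2}^kp_ig_i,\,h\Bigr\rangle^2
\le\Bigl\|\sum_{i=2}^kp_ig_i\Bigr\|^2
\le P+\eps\Bigl(\sum_{i=2}^k|p_i|\Bigr)^2\le(1+k\eps)P .
\end{equation}
Taking the supremum over $h$ in \eqref{eq:key} and using
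$\|w_1g_1-w_1f^*\|\le\eps$ gives the first inequality in \eqref{eq:track}. The
second follows from $n^{-1/4}\le\frac{\sqrt3}{2}$ and
$4C(2+4C)\le(4C+1)^2$.
\end{proof}

Since $(p+\frac{\sqrt3}{2}q)^2\le4p^2+q^2$, the squared form of the theorem is
\begin{equation}\label{eq:four}
\|\hat f_t-f^*\|^2\le4e^{-2\hl_1^2t}+R(t)^2 .
\end{equation}

The bound first decays exponentially, then remains of order $n^{-1/4}$, and
grows only when $d(t)$ becomes large. In \cite{mwe}, the length of the middle
period is estimated under the extra hypothesis $\hl_i\le C'/\sqrt i$. That
hypothesis can be dropped.

\begin{corollary}\label{cor:window}
Let Assumptions~\ref{as:target} and~\ref{as:spec} hold with
$n\ge\max\{16,4C^2\}$. Then $\hl_{k+1}\le2Mn^{-1/4}$, and
\[
\|\hat f_t-f^*\|\le\bigl(5C+2+\sqrt C\,M^2/\hl_1^2\bigr)n^{-1/4}
\qquad\text{whenever }\ \log n\le4\hl_1^2t\le n^{1/4}.
\]
\end{corollary}

\begin{proof}
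Orthonormality of the $v_i$ gives
$\sum_i\hl_i^2g_i^2\le\frac1n\sum_j\phi_j^2$ pointwise. Integrating,
\[
M^2\ge\sum_{i=2}^k\hl_i^2\|g_i\|^2\ge(k-1)(1-\eps)\hl_{k+1}^2
\ge\tfrac14\sqrt n\,\hl_{k+1}^2 .
\]
On the stated interval, therefore, $d(t)\le M/(2\hl_1^2)$ and
$e^{-\hl_1^2t}\le n^{-1/4}$. Now apply \eqref{eq:main}.
\end{proof}

\begin{remark}
In the proof of Theorem~\ref{thm:main}, $M^2$ serves only to bound the
quadratic form $h\mapsto\frac1n\sum_j\ip{\phi_j}{h}^2$ on the unit sphere.
Thus $M^2$, which is the trace of this form, can be replaced there by its
largest eigenvalue.
\end{remark}

\begin{remark}
The only property of the weights that we used is
$0\le w_i\le\min\{1,\hl_i^2t\}$. After $\ell$ steps of gradient descent with
step size $\tau\le\hl_1^{-2}$, the weights are $w_i=1-(1-\tau\hl_i^2)^\ell$,
which have this property with $t=\tau\ell$. So the same bound on
$\|\hat f_t-w_1f^*\|$ holds for the discrete algorithm.
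\end{remark}

\section{Discussions}\label{sec:discuss}

The proof presents slow deterioration as a stability property. The normalized
labels lie within $\sqrt{3\eps}$ of a vector that excites only the first mode,
and at time $t$ the flow amplifies the difference by a factor of at most
$(2+4C+M^2d(t)^2)^{1/2}$. The kernel operator plays no part: from
Assumption~\ref{as:target} we used only $\|f^*\|=1$.

One may ask whether the assumptions give more. The factor $\sqrt3/2$ in
\eqref{eq:track} cannot be lowered, by Proposition~\ref{prop:sharp}. One may
also ask which models satisfy Assumption~\ref{as:spec} with high probability.
As in \cite{mwe}, it is a hypothesis here, and we do not address that
question.

\appendix

\section{The coefficient in the squared bound}

This appendix settles the difference between \eqref{eq:three} and
\eqref{eq:four}. Nothing above depends on it.

\subsection{The coefficient 3 for large samples}

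\begin{proposition}
For all $C,\kappa>0$ there is an $n_0$ with the following property. If
Assumptions~\ref{as:target} and~\ref{as:spec} hold, $M\le\kappa\hl_1$ and
$n\ge n_0$, then \eqref{eq:three} holds for every $t\ge0$.
\end{proposition}

\begin{proof}
If $2\hl_1^2t\ge\log n$, then $e^{-\hl_1^2t}\le n^{-1/2}\le n^{-1/4}R(t)$. By
Theorem~\ref{thm:main}, the error is at most
$(n^{-1/4}+\frac{\sqrt3}{2})R(t)\le R(t)$ for large $n$.

Otherwise Corollary~\ref{cor:window} gives
$Md(t)\le M\hl_{k+1}t\le\kappa^2n^{-1/4}\log n$. The middle expression
$\Delta$ in \eqref{eq:track} then satisfies
\[
\tfrac32\sqrt n\,\Delta^2\le18C^2+9C+o(1)\le(5C+1)^2
\]
for large $n$, where the $o(1)$ depends only on $C$ and $\kappa$. So
$\frac32\Delta^2\le R(t)^2$, and we conclude from
$(e^{-\hl_1^2t}+\Delta)^2\le3e^{-2\hl_1^2t}+\frac32\Delta^2$.
\end{proof}

To see that the condition $M\le\kappa\hl_1$ is mild, consider a fixed model
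with $|\phi|\le A$ and independent samples, and let $\mu_1>0$ be the top
eigenvalue of $\cK$. Then $M\le A$, and $f^*=\mu_1^{-1}\cK f^*$ is bounded.
Put $\beta_j=\ip{\phi_j}{f^*}$. The averages $|y|^2/n$, $|\beta|^2/n$ and
$y^T\Phi\beta/n^2$ have means $1$, $\mu_1$ and $\mu_1$. Their variances are
$O(1/n)$, since the terms are bounded and any two are independent unless they
share an index. Hence
$\hl_1\ge y^T\Phi\beta/(n|y||\beta|)\to\sqrt{\mu_1}$ in probability, and
$\kappa=2A/\sqrt{\mu_1}$ works with probability tending to one.

\subsection{The coefficient 4 is optimal in general}

\begin{proposition}\label{prop:sharp}
For each large $n$ there are a model and a sample of positive probability
satisfying Assumptions~\ref{as:target} and~\ref{as:spec} with $C=\hl_1=1$,
such that at $t=\log4$ we have $\|\hat f_t\|\to0$ and $R(t)\to\sqrt3/2$ as
$n\to\infty$.
\end{proposition}

Along this sequence both sides of \eqref{eq:four} tend to $1$, whereas the
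right side of \eqref{eq:three} tends to $15/16$. All three expressions in
\eqref{eq:track} tend to $3/4$.

\begin{proof}
Let $t=\log4$, $\theta=(1-1/n)n^{-1/2}$, $\rho=\sqrt{3\theta-\theta^2}$ and
$L=3n^2/(4\rho t)$. Let $z=(1-\theta,0,\dots,0,-\rho)\in\mathbb R^n$, so that
$|z|^2=1+\theta$. The input space consists of $[0,1]$ and $n$ further points
$x_1,\dots,x_n$. The measure $\pi$ has mass $\eta/n$ at each $x_i$ and density
$1-\eta$ on $[0,1]$, where $\eta$ will be small.

Choose bounded orthonormal functions $\chi_1,\dots,\chi_{n-1}$ in $L^2[0,1]$,
and put $\chi_n=L\chi_1$. Define
\[
g_j(x_i)=\sqrt n\,\delta_{ij},\qquad g_j|_{[0,1]}=\chi_j,\qquad
f^*(x_i)=\sqrt n\,z_i,\qquad f^*|_{[0,1]}=c_\eta\chi_1,
\]
where $c_\eta>0$ makes $\|f^*\|=1$. Take $\phi_j=\sqrt n\,\hl_jg_j$ with
$\hl_1=1$ and $\hl_j=1/n$ for $j\ge2$. Then $\Phi=\operatorname{diag}(n\hl_j)$,
and with the standard basis as singular vectors this notation agrees with
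Section~\ref{sec:model}.

At $\eta=0$, Assumption~\ref{as:spec} holds with strict inequalities, and by
\eqref{eq:flow},
\[
\|\hat f_t\|=\bigl|\tfrac34(1-\theta)-\rho L(1-e^{-t/n^2})\bigr|\to0 .
\]
Moreover $d(t)=t/n$ and $M^2=1+(n-2+L^2)/n^2$. Thus $Md(t)\sim3/(4\rho)$ and
$R(t)\to\sqrt3/2$. By continuity, these statements persist for sufficiently
small $\eta=\eta_n>0$.

It remains to choose $\mu$. Let $Sh=2\ip{h}{f^*}f^*-h$, and let $\mu$ be
uniform on the $2n+1$ features
$\phi_1,\dots,\phi_n,S\phi_1,\dots,S\phi_n,\Lambda f^*$. Then $\cK$ commutes
with the reflection $S$, whose fixed space is spanned by $f^*$. So $f^*$ is an
eigenfunction of $\cK$, and it is the top one when $\Lambda$ is large. The
sample $x_1,\dots,x_n$, $\phi_1,\dots,\phi_n$ has positive probability.
\end{proof}

\end{document}
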